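# Cycling of Active-Set Frank-Wolfe Variants over the Simplex and the ℓ₁-Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active-set Frank-Wolfe methods of Cristofari, De Santis, Lucidi and Rinaldi converge over the unit simplex of $\mathbb R^n$ when the parameter $\epsilon$ of their active-set estimate is a small multiple of $1/(nL)$, where $L$ is a Lipschitz constant of the gradient. We prove that this order is optimal for a fixed $\epsilon$ and the Armijo line search. For large $n$, the classical, away-step and pairwise variants can all cycle on a strongly convex problem with $\epsilon=C/(nL)$, where $C$ depends only on the line search parameters. The classical variant cycles even on least-squares problems, over the simplex and over the $\ell_1$-ball.

For runs started at a vertex, we also study how the largest safe $\epsilon$ depends on the condition number $\kappa$, with strong convexity measured in the $\ell_1$-norm. When $n$ and $\kappa/n$ exceed a constant, its order is $1/(nL)$ for the classical variant and $1/(L\min\{n,\sqrt\kappa\})$ for the pairwise variant. Finally, we give a modified estimate that is safe for every $\epsilon<1/L$.

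**Keywords.** Active-set methods. Frank-Wolfe. Cycling. Unit simplex. ℓ₁-ball.

**AMS subject classifications.** 65K05. 90C25. 90C30.

## 1 Introduction

Consider the problem

$$\min_{x\in\Delta} f(x),\qquad \Delta=\{x\in\mathbb R^n: e^Tx=1,\ x\ge0\},\tag{1}$$

where $n\ge 2$ and $\nabla f$ is Lipschitz continuous with constant $L$.

Cristofari, De Santis, Lucidi and Rinaldi [1] proposed a two-step method for (1), based on a multiplier estimate of Facchinei and Lucidi [5]. The first step sets to zero every variable not exceeding $\epsilon$ times its estimated multiplier, and gives the removed mass to one other variable. The second is a classical (FW), away-step (AFW) or pairwise (PFW) Frank-Wolfe step; see [6] for these directions.

Convergence is established in [1] for $\epsilon\le1/(2nL)$. The widest range known to us is $\epsilon<2/(nL)$, obtained in [2] for FW, AFW and projected gradient directions. The results for the $\ell_1$-ball [1, 3] contain the same factor $1/n$, which is absent for bound constraints [4].

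As observed in [2], the factor $n$ enters only as a bound on the number of variables changed in the first step. One might therefore expect it to disappear in a finer analysis. A Frank-Wolfe iteration of the method makes at most two new variables positive, so in the long run it removes at most two on average.

We show that the factor is nevertheless necessary. Our results concern a fixed $\epsilon$ and the Armijo line search of [1, 2].

- For large $n$, all three variants can cycle on a strongly convex problem with $\epsilon=C/(nL)$ (Theorem 1). The FW variant does so on a least-squares problem whose $\ell_1$ condition number has the smallest possible order (Theorem 2).
- For projected gradient directions, the constant $2$ in [2] cannot be increased uniformly over the parameters of the method (Proposition 2).
- For strongly convex problems and vertex starts, PFW tolerates a value of $\epsilon$ that is larger by a factor of order up to $\sqrt n$. We find its threshold up to constants (Theorems 3 and 4). In the additional range covered by Theorem 3, the active-set step never moves an iterate.
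- A small change in the estimate removes the dimension from the admissible range (Theorem 5).

We are not aware of earlier examples of non-convergence for these methods. Bolte, Combettes and Pauwels [7] showed that plain Frank-Wolfe iterates may fail to converge, but there the objective values still tend to the optimum. A cycle for a different method, which uses momentum, appears in [8].

Section 2 recalls the framework, and Section 3 constructs the cycles. Section 4 contains the convergence results. Section 5 treats the $\ell_1$-ball, and Section 6 lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors, $e$ for their sum, and $[t]_+=\max\{t,0\}$. The symbols $c,C,C_1,C_2$ denote positive constants that depend only on the line search parameters. The values of $c$ and $C$ may change between statements.

## 2 Active-set estimate and algorithmic framework

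For $x\in\Delta$, the multiplier functions and the active-set estimate of [1] are

$$\mu_i(x)=\nabla f(x)^T(e_i-x),\qquad A_\epsilon(x)=\{i: x_i\le\epsilon\mu_i(x)\}.$$

We have $\sum_i x_i\mu_i(x)=0$, and $x$ is stationary exactly when $\mu(x)\ge0$. At a non-stationary point, an index minimizing $\nabla_if(x)$ has $\mu_i(x)<0$, so it is not in $A_\epsilon(x)$.

Throughout, $\gamma\in(0,\frac12)$ and $\delta\in(0,1)$ are arbitrary and fixed.

**Algorithm 1** (AS-SIMPLEX [1]). Given $x^0\in\Delta$, repeat for $k=0,1,\dots$

1. Stop if $x^k$ is stationary.
2. Let $A^k=A_\epsilon(x^k)$, and let $N^k$ be its complement. Choose $j\in\operatorname{Argmin}_i\nabla_if(x^k)$ and set
$$\tilde x^k=x^k+\sum_{i\in A^k}x_i^k(e_j-e_i).$$
3. Choose $\hat\imath$ minimizing $\nabla_if(\tilde x^k)$ over $N^k$, and $\hat\jmath$ maximizing it over $\{i:\tilde x_i^k>0\}$. Apply one of the following rules.
   - (FW) $d^k=e_{\hat\imath}-\tilde x^k$ and $\alpha^k_{\max}=1$.
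   - (AFW) As in (FW), unless $\tilde x^k-e_{\hat\jmath}$ has a smaller directional derivative. In that case $d^k=\tilde x^k-e_{\hat\jmath}$ and $\alpha^k_{\max}=\tilde x^k_{\hat\jmath}/(1-\tilde x^k_{\hat\jmath})$.
   - (PFW) $d^k=e_{\hat\imath}-e_{\hat\jmath}$ and $\alpha^k_{\max}=\tilde x^k_{\hat\jmath}$.
4. Let $G^k=-\nabla f(\tilde x^k)^Td^k$. If $G^k=0$, set $\alpha^k=0$. Otherwise let $\alpha^k$ be the largest $\alpha\in\{\delta^l\alpha^k_{\max}:l=0,1,\dots\}$ such that
$$f(\tilde x^k+\alpha d^k)\le f(\tilde x^k)-\gamma\alpha G^k.\tag{2}$$
5. Set $x^{k+1}=\tilde x^k+\alpha^kd^k$.

As in [2], backtracking starts from $\alpha^k_{\max}$. All our statements hold for every way of breaking ties.

**Definition 1.** The algorithm *cycles* if it returns to $x^0$ infinitely often and $\inf_kf(x^k)>\min_\Delta f$.

**Definition 2.** The class $\mathcal F(n,L,\kappa)$ consists of the convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient that satisfy

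$$f(y)\ge f(x)+\nabla f(x)^T(y-x)+\frac{L}{2\kappa}\|y-x\|_1^2\qquad\text{for all }x,y\in\Delta.$$

Strong convexity in the $\ell_1$-norm is a standard tool for greedy methods [9, 10]. The class is empty unless $\kappa\ge n-1$: take $y-x$ with $2\lfloor n/2\rfloor$ nonzero entries of equal size. A function with Euclidean condition number $\kappa_2$ belongs to the class with $\kappa=n\kappa_2$.

### 2.1 Descent property of the estimate

The known range of $\epsilon$ comes from the following bound of [2]. We include its proof because we modify it in Section 4.

**Proposition 1.** At every iteration,

$$f(\tilde x^k)\le f(x^k)-\Big(\frac1{n\epsilon}-\frac L2\Big)\|\tilde x^k-x^k\|^2.$$

*Proof.* Omit $k$ and put $D=\tilde x-x$. Since $\mu_j(x)<0$,

$$f(\tilde x)-f(x)\le-\sum_{i\in A}x_i\mu_i(x)+\frac L2\|D\|^2,\qquad \|D\|^2=\sum_{i\in A}x_i^2+\Big(\sum_{i\in A}x_i\Big)^2.\tag{3}$$

As $|A|\le n-1$, we get $\|D\|^2\le n\sum_{i\in A}x_i^2\le n\epsilon\sum_{i\in A}x_i\mu_i(x)$. ∎

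### 2.2 Bounds on the stepsize

**Lemma 1.** Let $G=G^k>0$.

(i) If $\alpha^k<\alpha^k_{\max}$, then $\delta G/(2L)<\alpha^k\le\delta\alpha^k_{\max}$.

(ii) Let $f$ be quadratic, with $Q=(d^k)^T\nabla^2f\,d^k>0$. Then (2) holds for $\alpha>0$ exactly when $\alpha\le\bar\alpha:=2(1-\gamma)G/Q$. In particular, $\bar\alpha<\alpha^k_{\max}$ implies $\delta\bar\alpha<\alpha^k\le\bar\alpha$.

*Proof.* Since $\|d^k\|^2\le2$, the left side of (2) is at most $f(\tilde x^k)-\alpha G+L\alpha^2$. So every trial value $\alpha\le G/(2L)$ is accepted. In case (i) the value $\alpha^k/\delta$ was rejected, which gives the claim. In case (ii) the left side of (2) equals $f(\tilde x^k)-\alpha G+\alpha^2Q/2$. ∎

## 3 Cycling examples

The first two examples share one plan. The method places small masses on many variables, one at a time. A single step then raises all their multipliers, and Step 2 removes them together. This increases $f$ so much that the next line search accepts the starting point.

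In this section $p=n-1$ and $q=n$. We use the shifted gradient $g_i=\nabla_if(x)-\nabla_qf(x)$ and put $\lambda=g^Tx$. Thus $g_q=0$ and $\mu_i=g_i-\lambda$.

### 3.1 One example for the three rules

**Theorem 1.** There are constants $C,C_2$ with the following property. For all integers $m,n$ with $C\le m\le n-2$, there exist $L>0$ and a piecewise quadratic $f\in\mathcal F(n,L,C_2(m^2+n))$ such that Algorithm 1, started at $e_n$, cycles under each of the three rules whenever

$$\frac{C}{m}\le\epsilon L\le1.$$

It returns to $e_n$ every $m+2$ iterations.

*Proof.* Set

$$B=\frac{9}{(1-2\gamma)\delta(1-\delta)^2},\qquad s_0=\frac{(1-2\gamma)(1-\delta)\delta^2}{120},$$

and assume $m\ge1/s_0$. Let $a$ be the power of $\delta$ in $(\delta/m^2,1/m^2]$, and let $s=ma$. Then $\delta/m<s\le1/m\le s_0$. Define the affine functions

$$z=\frac{1-x_p-x_q}{s},\qquad u=x_p-\frac\delta2(1-z),\qquad v=x_p-\frac{2z}{1-\delta},$$

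and the objective

$$\begin{aligned}f(x)={}&-2\sum_{i=1}^mx_i-x_p+\frac3{4a}\sum_{i=1}^{n-2}x_i^2+\frac18x_p^2+\frac18[u]_+^2+B[v]_+^2\\&+\frac Ba\sum_{i=1}^m[x_i-a]_+^2+\frac B\delta[x_p-\delta]_+^2.\end{aligned}$$

We call the terms of the second line *penalties*. Their role is to fix the Armijo steps.

*Constants.* The function is convex. Its separable part has curvature $O(1/a)$, and $\|\nabla u\|,\|\nabla v\|=O(1/s)$. Hence $L=C_1m^2$ is a Lipschitz constant of $\nabla f$, for some $C_1\ge1$. If $e^Td=0$, the Cauchy-Schwarz inequality gives

$$\|d\|_1^2\le4\Big(\sum_{i\le n-2}|d_i|+|d_p|\Big)^2\le16\Big(1+\frac n{m^2}\Big)\Big(\frac3{2a}\sum_{i\le n-2}d_i^2+\frac14d_p^2\Big).$$

The last factor is the Hessian form of the two purely quadratic terms. So $f\in\mathcal F(n,L,C_2(m^2+n))$ with $C_2=16C_1$.

Choose $C>\max\{1/s_0,\,40C_1/\delta^2\}$. The assumption on $\epsilon$ then implies

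$$\frac{40as}{\delta^2}<\epsilon<\frac{1-\delta}2.\tag{4}$$

*Iterations $0,\dots,m$.* We show by induction that, for $k\le m$:

- exactly $k$ of the variables $x_1^k,\dots,x_m^k$ are positive, and they lie in $[(1-s)a,a]$;
- $x^k_q=(1-a)^k\ge1-s$;
- all other variables vanish.

This holds for $k=0$. At such a point $0\le z\le1$, so $u,v\le0$, and the penalties vanish. For $i\le m$ we have $g_i=-2$ if $x_i=0$, and $g_i\in(-1,-\frac12]$ otherwise. Also $g_p=-1$, and the remaining $g_i$ are zero. Therefore $-s\le\lambda\le0$.

The only positive variable with a nonnegative multiplier is $x_q$, and $x_q>\epsilon s\ge\epsilon\mu_q$. Hence $\tilde x^k=x^k$.

We have $\hat\jmath=q$. If $k<m$, then $\hat\imath\le m$ is the index of a zero variable. If $k=m$, then $\hat\imath=p$. The away direction has derivative $\lambda\ge-s$ and the FW direction has derivative at most $-1+s$, so (AFW) selects the latter.

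The trial displacements are $D=t(e_{\hat\imath}-x^k)$ for (FW) and (AFW), and $D=tx_q^k(e_{\hat\imath}-e_q)$ for (PFW), with $t=1,\delta,\delta^2,\dots$ In both cases

$$(1-s)t\le D_{\hat\imath}\le t,\qquad(1-s)|g_{\hat\imath}|\,t\le-\nabla f(x^k)^TD\le2t.\tag{5}$$

Let $t_*=a$ if $k<m$, and $t_*=\delta$ if $k=m$. We claim that the line search returns $t=t_*$.

Suppose first that $t\ge t_*/\delta$. Then $D_{\hat\imath}-t_*\ge(1-s-\delta)t\ge(1-\delta)t/2$. So the penalty of $\hat\imath$ is at least $B(1-\delta)^2t/4>2t$. By convexity and (5), the rest of $f$ decreases by at most $2t$. The trial is therefore rejected.

Now let $t=t_*$, and put $R=f(x^k+D)-f(x^k)-\nabla f(x^k)^TD$. At the trial point the penalties vanish and $0\le z\le1$. If $k<m$, then $u,v\le0$ there, and

$$R\le\frac3{4a}(a^2+ma^4)\le(1-s)a.$$

If $k=m$, the trial point has $z\ge(1-\delta)(1-s)\ge(1-\delta)/2$. Hence $v<0$ and $u\le\delta$, and

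$$R\le\frac3{4a}\,m\delta^2a^2+\frac{\delta^2}8+\frac{\delta^2}8\le\frac{(1-s)\delta}2.$$

In both cases (5) gives $R\le\frac12|\nabla f(x^k)^TD|$, so (2) holds. This proves the claim, and the induction follows because $(1-a)^m\ge1-s$.

*Iteration $m+1$.* At $x=x^{m+1}$ we have

$$0<x_i\le a\ \ (i\le m),\qquad 0.9\,\delta\le x_p\le\delta,\qquad x_q\ge\frac{1-\delta}2,\qquad 0.4\,\delta\le u\le\delta.$$

Consequently $g_p=-1+(x_p+u)/4\in[-1,-\frac12]$, and

$$0<\frac{\delta^2}{20s}-2\le g_i\le\frac1{8s}\qquad(i\le n-2).$$

Thus $|\lambda|\le1$, and $\mu_i\ge\delta^2/(40s)$ for $i\le n-2$. In particular, $x$ is not stationary. By (4), $A^{m+1}=\{1,\dots,n-2\}$, and the removed mass goes to $j=p$. So

$$\tilde x^{m+1}=ye_p+(1-y)e_q,\qquad0.9\,\delta\le y\le\delta+s<1.$$

On this edge the objective equals

$$\varphi(y)=-y+\frac18y^2+\frac18\Big[y-\frac\delta2\Big]_+^2+By^2+\frac B\delta[y-\delta]_+^2.$$

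At the present value of $y$, we have $\varphi(y)\ge By^2-y$ and $0<\varphi'(y)\le2B(y+s/\delta)$. Since $N^{m+1}=\{p,q\}$, it follows that $\hat\imath=q$ and $\hat\jmath=p$. Under each rule, the first trial point is $e_q$. It is accepted, because $\varphi(0)=0$ and

$$\varphi(y)-\gamma y\varphi'(y)\ge By\Big((1-2\gamma)y-\frac1B-\frac s\delta\Big)>0.$$

Hence $x^{m+2}=x^0$. The iterates range over a finite set of non-stationary points, so the algorithm cycles. ∎

**Remark 1.** Only finitely many points are tested in this run. Every comparison that affects it is strict, apart from ties among the zero variables with $i\le m$. The cycle therefore survives any perturbation of $f$ whose values and gradients on $\Delta$ are small enough.

### 3.2 A least-squares example for the FW rule

With $m=n-2$, Theorem 1 uses a condition number of order $n^2$. For the FW rule, order $n$ suffices and the objective can be quadratic.

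**Theorem 2.** There are constants $c,C$ with the following property. For every $n\ge C$ there is a linear least-squares objective $f\in\mathcal F(n,10,160n)$ on which Algorithm 1 with the (FW) rule, started at $e_n$, cycles whenever $C/n\le\epsilon\le c$.

*Proof.* Let $m=n-3$ and $r=n-2$. Fix $\beta\in(0,1)$ such that

$$1<(1-\gamma)(2-\beta)<1/\delta,\tag{6}$$

which is possible because $1-\gamma<1<2(1-\gamma)$. Let $b\le m^{-3}$ be a power of $\delta$, and set

$$B=\frac4{(1-\delta)(1-2\gamma)},\qquad a=\frac{Bb}m,\qquad\xi=1+b-x_q-2x_p-2x_r,$$

$$f(x)=\frac12\sum_{i=1}^m(x_i-a)^2+\frac12\big(x_p-(1-\beta)b\big)^2+\frac12\xi^2.$$

On $\Delta$ we have $\xi=b+\sum_{i\le m}x_i-x_p-x_r$, and

$$g_i=x_i-a+\xi\ \ (i\le m),\qquad g_r=-\xi,\qquad g_p=x_p-(1-\beta)b-\xi.$$

Asymptotic notation below refers to $m\to\infty$ and is uniform over the iterates. Note that $a=o(b)$, $b^2=o(a)$ and $ma^2=o(b^2)$. We assume that $m$ is large and that

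$$\frac{16B}{\delta\beta m}\le\epsilon\le\frac{\delta(1-\delta)}{50}.\tag{7}$$

*Constants.* The Hessian has norm at most $1+9=10$. For $e^Td=0$, put $\zeta=\sum_{i\le m}d_i-d_p-d_r$. Then

$$\|d\|_1^2\le16\Big(\sum_{i\le m}|d_i|+|d_p|+|\zeta|\Big)^2\le16n\,d^T\nabla^2f\,d.$$

So $f\in\mathcal F(n,10,160n)$. The minimum over $\Delta$ is zero, attained at $x_i=a$, $x_p=(1-\beta)b$, $x_r=(B+\beta)b$.

*First step.* At $e_q$, Step 2 changes nothing and $\hat\imath=p$. Lemma 1(ii) applies with $G=(2-\beta)b$ and $Q=2$. By (6), the stepsize is $b$. Thus $x^1=be_p+(1-b)e_q$, where $\xi=0$.

*Filling the first $m$ variables.* Put $P=x_p+x_q$. The point $x^1$ satisfies

$$|\xi|\le2a,\qquad x_p=bP,\qquad x_i\in\{0\}\cup[\delta aP/5,\,4a]\ \ (i\le m).\tag{8}$$

Consider any iterate satisfying (8). The formula for $\xi$ gives $-\xi\le x_r=O(b)$, so $P=1-O(b)$. Hence $g_p=(\beta+o(1))b>0$, and

$$\lambda=\sum_{i\le m}x_i(x_i-a)+x_p\big(x_p-(1-\beta)b\big)+\xi(\xi-b)=(\beta+o(1))b^2>0.$$

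In particular $\mu_l<g_l$ for every $l$. No positive variable is estimated active, for the following reasons:

- a positive $x_i$ with $i\le m$ is at least $\delta a/10$, while $g_i\le5a$;
- $x_r\ge g_r$ and $\epsilon<1$;
- $x_p\ge b/2$, while $g_p\le b$;
- $\mu_q<0$.

So Step 2 changes nothing. The index $\hat\imath$ minimizes $g$ over all indices, and $\hat\imath\ne p$. We show that (8) is preserved when $\hat\imath\ne q$. In that case $G=|g_{\hat\imath}|+\lambda=|g_{\hat\imath}|+o(a)$.

Suppose $\hat\imath=i\le m$. Then $Q=2+o(1)$, so the stepsize satisfies $\alpha\le a-x_i-\xi+o(a)$. The step increases $\xi$ by $(1+o(1))\alpha$, to at most $a+o(a)$. It leaves $x_i\le3a+o(a)$. If $x_i$ was zero, then $2g_i\le g_i+g_r=-a$, and Lemma 1(ii) gives $\alpha>\delta a/5$.

Suppose $\hat\imath=r$. Then $\xi\ge0$ and $Q=1+o(1)$, so $\alpha\le2(1-\gamma)\xi+o(a)$. The step decreases $\xi$ by $(1+o(1))\alpha$, to at least $-2(1-2\gamma)a-o(a)\ge-2a$.

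In both cases $x_p/P$ is unchanged and no ratio $x_i/P$ decreases. Thus (8) is preserved.

Each of these steps has $G\ge\lambda\ge\beta b^2/2$, so it decreases $f$ by at least a fixed positive amount. After finitely many of them, we reach a point $w$ that satisfies (8) and has $\hat\imath=q$. There $g_r\ge0$ and $g_i\ge0$, which forces $w_i\ge a$ for all $i\le m$.

*Raising the multipliers.* Along $e_q-w$ we have $G=\lambda$ and

$$Q=\sum_{i\le m}w_i^2+w_p^2+(b-\xi)^2=(2+o(1))b^2.$$

So $\bar\alpha=(1-\gamma)\beta+o(1)\in(\beta/2,1)$, and the stepsize $\alpha$ lies in $(\delta\beta/2,\delta]$.

At the new point $x=(1-\alpha)w+\alpha e_q$, we have $\xi=\alpha b+o(b)$ and $\lambda=O(b^2)$. For $i\le m$, this gives $\mu_i\ge\delta\beta b/4$, while $x_i\le4Bb/m$. By (7), all these variables are estimated active.

The other three are not. Indeed $\mu_r<0$, while $\mu_p\le b$ with $x_p\ge(1-\delta)b/2$, and $\mu_q=O(b^2)$ with $x_q\ge1/2$. Since $g_r<0$, the removed mass goes to $r$ or to $p$.

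*Return.* After Step 2, the sum $t=\tilde x_p+\tilde x_r$ satisfies

$$t\ge(1-\delta)ma=\frac{4b}{1-2\gamma}.$$

At $\tilde x$ we have $\xi=b-t$, so $g_r,g_p\ge t-2b>0$. As $N^k=\{r,p,q\}$, we get $\hat\imath=q$. For this direction $Q=\tilde x_p^2+t^2$, and

$$G=\tilde x_p\big(\tilde x_p-(1-\beta)b\big)+t(t-b)\ge Q-2bt\ge\Big(\frac12+\gamma\Big)Q.$$

Hence $\bar\alpha\ge(1-\gamma)(1+2\gamma)>1$, and the next iterate is $e_q$.

At every iterate, either $\xi\ge\delta\beta b/4$ or $x_p-(1-\beta)b\ge\beta b/2$. The objective values are therefore bounded away from zero. ∎

### 3.3 The constant in the known bound

The framework of [2] also admits a projected gradient rule with a fixed parameter $\eta>0$. There $\tilde x^k+d^k$ is the projection of $\tilde x^k-\eta\nabla f(\tilde x^k)$ onto $\{x\in\Delta:x_{A^k}=0\}$, and $\alpha^k_{\max}=1$. One such step can make all variables positive, so a simple example is enough.

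**Proposition 2.** Let $\omega=2(1-\gamma)$ and $\eta=\omega/L$, and suppose that

$$\epsilon>\frac{1-\gamma}{1-2\gamma}\cdot\frac2{nL}.$$

Then there is $x^*\in\Delta$ such that the projected gradient variant, started at $e_n$, cycles on $f(x)=\frac L2\|x-x^*\|^2$.

*Proof.* Let $d=\frac1{n-1}\sum_{i<n}e_i-e_n$ and $x^*=e_n+td$, with $0<t<1/\omega$. At $e_n$ the estimate is empty. The first trial point is $x^1=e_n+\omega td$, and the computation in Lemma 1(ii) shows that it is accepted. For $i<n$,

$$x_i^1=\frac{\omega t}{n-1},\qquad\mu_i(x^1)=\frac{nL(\omega-1)t(1-\omega t)}{n-1}.$$

Since $\epsilon nL>\omega/(\omega-1)$, all these indices are in $A^1$ when $t$ is small. Then $\tilde x^1=e_n$ and $d^1=0$, so $x^2=x^0$. ∎

Letting $\gamma\to0$ shows that the range $\epsilon<2/(nL)$ of [2], which holds for all $\gamma$ and $\eta$, admits no larger constant.

## 4 Global convergence analysis

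We first isolate the property of Step 2 that yields convergence. The lemma is a version of the convergence theorems of [1, 2], with a counting argument that handles short away and pairwise steps together. It does not require convexity.

**Lemma 2.** Run Algorithm 1, under any of the three rules, with arbitrary sets $A^k\subseteq\{i:\mu_i(x^k)\ge0\}$. Suppose that, for some $\eta>0$,

$$f(\tilde x^k)\le f(x^k)-\eta\|\tilde x^k-x^k\|^2\qquad\text{for all }k.$$

Then either the algorithm stops at a stationary point, or all its limit points are stationary.

*Proof.* In an infinite run the values $f(x^k)$ are non-increasing and bounded. So $\tilde x^k-x^k\to0$ and $\alpha^kG^k\to0$.

Suppose that $x^k\to\bar x$ along an index set $K$, with $\bar x$ non-stationary. Let $J=\operatorname{Argmin}_i\nabla_if(\bar x)$ and $2\zeta=-\min_i\mu_i(\bar x)>0$.

For large $k\in K$, we have $j\in J\cap N^k$, and therefore $\hat\imath\in J$. Also $\hat\jmath\notin J$, because $\nabla_{\hat\jmath}f(\tilde x^k)\ge\nabla f(\tilde x^k)^T\tilde x^k$. Under every rule, $G^k\ge-\mu_{\hat\imath}(\tilde x^k)\ge\zeta$. Hence $\alpha^k\to0$ and $x^{k+1}\to\bar x$ along $K$.

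By Lemma 1(i), these steps are eventually maximal. As $\alpha^k\to0$, they are away or pairwise steps, and they set the variable $\hat\jmath$ to zero. Only the variables $j,\hat\imath\in J$ can become positive during the iteration. So the number of positive variables outside $J$ decreases at iteration $k$.

The same argument applies along $K+1,\dots,K+n$. This gives $n+1$ consecutive decreases, which is impossible. ∎

By Proposition 1 and Lemma 2, all three rules converge for $\epsilon<2/(nL)$.

### 4.1 A larger range for the pairwise rule

Backtracking prevents a pairwise step from splitting off a mass that is small compared with $G^k/L$. Strong convexity, in turn, limits how large the multipliers can later become.

**Theorem 3.** Let $f\in\mathcal F(n,L,\kappa)$, let $x^0$ be a vertex, and suppose that

$$\epsilon\le\frac{\delta(1-\delta)}{8L\sqrt\kappa}.$$

Then Algorithm 1 with the (PFW) rule satisfies $\tilde x^k=x^k$ for every $k$. Its iterates are those of the plain pairwise Frank-Wolfe method, and they reach or converge to the minimizer $x^*$.

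*Proof.* For $x\in\Delta$, define

$$\nu_i(x)=\nabla_if(x)-\min_l\nabla_lf(x),\qquad G(x)=\max_{i:\,x_i>0}\nu_i(x),\qquad\rho(x)=2\sqrt{2L(f(x)-f(x^*))}.$$

Write $\nu_i^*=\nu_i(x^*)$, and note that $\mu_i(x)\le\nu_i(x)$. A convex function with $L$-Lipschitz gradient on $\mathbb R^n$ satisfies [11, Theorem 2.1.5]

$$\|\nabla f(x)-\nabla f(x^*)\|^2\le2L\big(f(x)-f(x^*)-\nabla f(x^*)^T(x-x^*)\big).$$

Since $\nabla f(x^*)^T(x-x^*)\ge0$, this gives

$$|\nu_i(x)-\nu_i^*|\le\rho(x).\tag{9}$$

Let $\ell=\|x-x^*\|_1$. Then $\nabla f(x)^T(x-x^*)=\nu(x)^T(x-x^*)\le G(x)\ell/2$. By strong convexity,

$$f(x)-f(x^*)\le\frac{G(x)\ell}2-\frac{L\ell^2}{2\kappa}\le\frac{\kappa G(x)^2}{8L},\qquad\text{so}\qquad\rho(x)\le\sqrt\kappa\,G(x).\tag{10}$$

Call the variable $i$ *heavy* at $x$ if $x_i>2\epsilon\max\{\nu_i^*,\rho(x)\}$. By (9), a heavy variable is not estimated active. Neither is the positive variable of a vertex, whose multiplier is zero.

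We prove by induction that each $x^k$ either is a vertex or has all its positive variables heavy. Assume this for a non-stationary $x^k$, and write $G=G(x^k)$ and $\rho=\rho(x^k)$. Then $\tilde x^k=x^k$, $\nu_{\hat\imath}(x^k)=0$ and $G^k=G$. Moreover $\rho(x^{k+1})\le\rho$, so heavy variables other than $\hat\imath$ and $\hat\jmath$ remain heavy.

Suppose the step is maximal. If $x^k$ is a vertex, so is $x^{k+1}$. Otherwise $x^{k+1}_{\hat\jmath}=0$ and $x^{k+1}_{\hat\imath}\ge x^k_{\hat\jmath}>2\epsilon\rho$. Since $\nu^*_{\hat\imath}\le\rho$ by (9), the variable $\hat\imath$ is heavy at $x^{k+1}$.

Suppose the step is not maximal. By Lemma 1(i), $\alpha^k>\delta G/(2L)$ and $x^{k+1}_{\hat\jmath}\ge(1/\delta-1)\alpha^k$. For $i\in\{\hat\imath,\hat\jmath\}$, it follows that

$$x_i^{k+1}>\frac{\delta(1-\delta)G}{2L}\ge4\epsilon\sqrt\kappa\,G\ge2\epsilon(G+\rho)\ge2\epsilon\max\{\nu_i^*,\rho\},$$

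where we used (10), $\kappa\ge1$ and (9). Both variables are therefore heavy. If $x^k$ was a vertex, they are the only positive variables of $x^{k+1}$.

This completes the induction. Convergence follows from Lemma 2, since $x^*$ is the only stationary point. ∎

**Remark 2.** Take $\delta=1/2$ and $\epsilon\le1/(2nL)$, the range assumed in [1]. Theorem 3 then applies to every function whose Euclidean condition number on $\mathbb R^n$ is at most $n/256$. On such problems, the active-set step has no effect on a pairwise run started at a vertex.

### 4.2 The largest safe parameter

For a given rule, let $\theta(n,\kappa)$ be the supremum of the numbers $t$ with the following property: for all $L>0$, $f\in\mathcal F(n,L,\kappa)$ and $0<\epsilon\le t/L$, every run started at a vertex reaches or converges to the minimizer.

**Theorem 4.** There are constants $c,C$ such that, for $n\ge C$ and $\kappa\ge Cn$,

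$$\frac2n\le\theta_{\rm FW}(n,\kappa)\le\frac Cn,$$

$$\frac c{\min\{n,\sqrt\kappa\}}\le\theta_{\rm PFW}(n,\kappa)\le\frac C{\min\{n,\sqrt\kappa\}},$$

$$\frac2n\le\theta_{\rm AFW}(n,\kappa)\le\frac C{\min\{n,\sqrt\kappa\}}.$$

In particular, all three thresholds have order $1/n$ when $\kappa\ge n^2$.

*Proof.* Proposition 1 and Lemma 2 give $\theta\ge2/n$ for each rule. Theorem 3 gives $\theta_{\rm PFW}\ge\delta(1-\delta)/(8\sqrt\kappa)$. These are the lower bounds.

The classes $\mathcal F(n,L,\kappa)$ grow with $\kappa$, so Theorem 2 gives the upper bound for FW. For the other two rules, assume $\kappa\ge2C_2n$ and take

$$m=\min\Big\{n-2,\ \Big\lfloor\sqrt{\kappa/(2C_2)}\Big\rfloor\Big\}.$$

For large $n$ we have $m\ge\lfloor\sqrt n\rfloor$, so Theorem 1 applies. Moreover $C_2(m^2+n)\le\kappa$, and $m$ is at least a constant times $\min\{n,\sqrt\kappa\}$. ∎

### 4.3 An estimate with a dimension-free range

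The cycles arise because each variable is tested separately, while all the removed mass is moved to one place. It is noted in [2] that $n$ can be replaced by one plus the number of removed variables, but that number itself depends on $\epsilon$ and $x$. The following test accounts for the accumulated mass directly:

$$\hat A_\epsilon(x)=\{i:S_i(x)\le\epsilon\mu_i(x)\},\qquad S_i(x)=\sum_{l:\,x_l\le x_i}x_l.$$

Its only extra cost is sorting the positive variables.

**Theorem 5.** For every $x\in\Delta$, we have $A_{\epsilon/n}(x)\subseteq\hat A_\epsilon(x)\subseteq A_\epsilon(x)$. Suppose that $\epsilon<1/L$ and that Algorithm 1 uses $A^k=\hat A_\epsilon(x^k)$. Then, for each of the three rules and every $x^0\in\Delta$, either it stops at a stationary point or all its limit points are stationary. Convexity is not required.

*Proof.* The inclusions follow from $x_i\le S_i(x)\le nx_i$. In the expression for $\|D\|^2$ in (3), assign each product $x_ix_l$ with $i\ne l$ to the larger of its two variables, breaking ties arbitrarily. This gives

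$$\|D\|^2\le2\sum_{i\in\hat A_\epsilon(x)}x_iS_i(x)\le2\epsilon\sum_{i\in\hat A_\epsilon(x)}x_i\mu_i(x).$$

By (3), Lemma 2 applies with $\eta=\frac1{2\epsilon}-\frac L2>0$. ∎

With $\epsilon=1/(2L)$, the new estimate contains every estimate allowed by the assumption of [1]. It also removes a set of smallest variables as soon as their total mass is at most $1/(2L)$ times each of their multipliers, provided that all other variables are strictly larger. This condition does not involve $n$.

## 5 Extension to the ℓ₁-ball

For minimizing $h$ over $\{x:\|x\|_1\le1\}$, the method AS-$\ell_1$-BALL of [1] uses the estimate

$$\{i:\ \epsilon\nabla h(x)^T(e_i+x)\le x_i\le\epsilon\nabla h(x)^T(e_i-x)\}.\tag{11}$$

The removed mass is added, with sign $-\operatorname{sgn}\nabla_jh(x)$, to a variable $j$ maximizing $|\nabla_jh(x)|$. The FW vertex is $-\operatorname{sgn}(\nabla_ih(\tilde x))e_i$, where $i$ maximizes $|\nabla_ih(\tilde x)|$ among the variables not estimated active.

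Convergence is stated in [1] for $\epsilon\le1/(4L(2n+1))$. For the FW rule this order is optimal, even on least-squares problems, the class used in the experiments of [1].

**Corollary 1.** Let $n$ and $\epsilon$ be as in Theorem 2. There is a function $h(x)=\frac12\|Hx-y\|^2$, with $H\in\mathbb R^{n\times n}$ nonsingular and $\|H\|^2\le11$, on which AS-$\ell_1$-BALL with the FW rule cycles from $e_n$.

*Proof.* Take $f$ from Theorem 2, and let

$$h(x)=f(x)+\frac1{2n}(e^Tx-M)^2.$$

This is half a sum of $n$ squares of affine functions. Its Hessian has norm at most $11$. It is positive definite, because the Hessian of $f$ is positive semidefinite and is positive definite on $\{d:e^Td=0\}$.

On $\Delta$, the difference $h-f$ is constant and $\nabla h=\nabla f-\frac{M-1}ne$. Choose $M$ so large that all components of $\nabla h$ are negative on $\Delta$.

At points of $\Delta$, the left inequality in (11) then always holds, and the right one defines $A_\epsilon(x)$. The mass transfer, the FW vertex and the Armijo test also coincide with those of Algorithm 1 for $f$. The two methods therefore generate the same iterates. The values of $h$ at these iterates stay bounded away from $\min_\Delta h$, and hence from the minimum over the ball. ∎

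## 6 Conclusions

With a fixed parameter and the Armijo line search, the order $1/(nL)$ assumed in [1, 2] is necessary for the convergence of all three Frank-Wolfe variants, even on strongly convex problems.

For vertex starts, a small $\ell_1$ condition number does not enlarge this order for the classical rule. For the pairwise rule it enlarges it to $1/(L\sqrt\kappa)$ when $Cn\le\kappa\le n^2$. In that regime, the active-set step can cause cycling at a value of $\epsilon$ only a constant factor above the range in which it never acts. Larger parameters therefore need a safeguard, such as the decrease test in the implementation of [1] or the estimate of Section 4.3.

We have not determined the threshold of the away-step rule for $\kappa\ll n^2$, or that of the pairwise rule for such $\kappa$ and arbitrary starting points. Our examples for these two rules are piecewise quadratic rather than quadratic, and exact line search is not covered.
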